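# Two-step estimation of a wave speed in generalized regression: the exact minimax rate for binary responses and root-$n$ inference for Poisson counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step methods estimate the parameter of a partial differential equation (PDE) without using initial or boundary conditions, but their theory in generalized regression assumes a very smooth solution. We ask how much smoothness is needed, and whether this depends on the type of the equation and on the response distribution. We study the canonical second-order equations in two variables, with a known design density. The solutions are bounded, Hölder continuous of order $m\in[0,1]$, and separated from those that do not identify the parameter. For the wave equation with logistic responses, the minimax rate is $\max\{n^{-1/2},(\sqrt{\log n}/n)^{4m/(4m+1)}\}$, including the logarithm. The upper bound holds for every natural exponential family, and the estimator needs only a positive lower bound on $m$. For the same equation with Poisson responses, the rate is $n^{-1/2}$ even over bounded measurable solutions, and a projection posterior satisfies a Bernstein–von Mises theorem without any smoothness. Normal responses, and the parabolic and elliptic equations with any exponential family, also allow the rate $n^{-1/2}$ without a smoothness assumption.

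**Keywords:** Wave equation, Generalized regression, Two-step method, Minimax rate, Projection posterior, Bernstein–von Mises theorem.

## 1. Introduction

Let a response $Y$ depend on a predictor $t=(x,\tau)\in Q=[0,1]^2$ through a natural exponential family density $p(y|\xi)=\exp\{y\xi-\psi(\xi)\}$ with $\xi=f(t)$. Suppose that $f$ solves

$$L_\theta f:=\partial_\tau^\alpha f-\theta\,\partial_x^2f=0, \tag{1.1}$$

and that its initial and boundary values are unknown. The equation is parabolic for $\alpha=1$, $\theta>0$, and elliptic for $\alpha=2$, $\theta<0$. For $\alpha=2$, $\theta=c^2>0$, it is the wave equation with speed $c$. The goal is inference on $\theta$.

Two-step methods estimate $f$ nonparametrically and then fit the equation to the estimate. For ordinary differential equations they go back to Varah [20]. Root-$n$ theory was given by Brunel [6] and Gugushvili and Klaassen [10], and a Bayesian version by Bhaumik and Ghosal [2]. For PDEs with additive errors, Xun et al. [22] obtained root-$n$ estimators, and Messenger and Bortz [15] avoided differentiating the data by using the weak form of the equation. More recently, Atchade and Mukherjee [1] and Magra et al. [14] proved Bernstein–von Mises theorems for PDE parameters with additive noise and Sobolev-smooth solutions. Doumèche [7] studied minimax rates for estimating the regression function when the operator is given.

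The closest work is that of Bhaumik, Shi and Ghosal [3], who introduced projection posteriors for generalized regression driven by PDEs. Their two solver-free methods use no boundary conditions, so it is natural to assess such methods over all solutions of (1.1). For this equation their theorems require more than six derivatives for the basic method and at least nine for the finite-difference method. Under those assumptions all exponential families are treated alike, and the elliptic and hyperbolic cases differ only by a sign.

We ask whether these cases remain alike when the smoothness is removed. The question matters most for waves, which carry rough initial data into the interior of the domain. For a known design density, and for the bounded, nondegenerate, $m$-Hölder solutions defined in Section 2, we obtain the following minimax rates. The case $m=0$ means that no continuity is assumed.

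| Equation and response | $m=0$ | $0<m\le 1/4$ | $1/4<m\le1$ |
|---|---|---|---|
| Parabolic or elliptic, any family | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Wave, normal | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Wave, Poisson | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Wave, logistic | $1$ | $(\sqrt{\log n}/n)^{4m/(4m+1)}$ | $n^{-1/2}$ |

The first two rows are simple. The last two are the contributions of this paper, and to our knowledge they are new.

The logistic rate resembles known rates for nonlinear functionals. For smooth integral functionals of a density in $s$ variables, the root-$n$ rate is lost below smoothness $s/4$ (Bickel and Ritov [4], Birgé and Massart [5]). Here $s=2$, but the exponent is the univariate one, although the directions in which $f$ is univariate depend on the unknown parameter. The factor $\sqrt{\log n}$ appears in Efromovich and Low [8] as the price of not knowing the smoothness. Here it is present when $m$ is known, because a fine oscillation can hide along many directions, and adaptation to $m$ costs nothing more.

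The proofs rest on three observations.

* A small oscillation travelling in one direction can, after averaging through the logistic link, change the apparent speed of a wave travelling in the other direction. An exact identity makes this work for every $m$. Wang and Louis [21] used a different exact logistic mixture identity, with an unbounded mixing variable. Ours was suggested by the role of the arcsine law in monotone probability (Muraki [16]).
* Any oscillation that biases a two-step estimator creates a peak, at the true speed, in the energy of the line integrals of the mean response. Such stacking statistics are classical in seismic velocity analysis (Neidell and Taner [17]). We prove a quantitative peak inequality that survives a nonlinear link.
* A Poisson mean is a product of two travelling waves, and smoothing along the characteristics preserves this form. The same structure underlies the basic example of compensated compactness (Tartar [19]).

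We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$ or on the true parameter, and $a\asymp b$ if also $b\lesssim a$. The value of $C$ may change between occurrences. On $Q$ we use the maximum norm $|\cdot|$. Test functions are smooth and compactly supported in the interior of $Q$.

Section 2 describes the methods and states the results. These are proved in Section 3, using the lemmas of Section 4. Section 5 discusses limitations.

## 2. Method Descriptions and Main Results

The data $\mathbb D_n$ consist of independent pairs $(t_i,Y_i)$, $i\le n$, where $t_i=(x_i,\tau_i)$ has density $q_0$ and $Y_i|t_i\sim p(\cdot|f(t_i))$. We assume the following throughout.

**(A1)** The density $q_0$ is known, continuous and positive on $Q$. The exponential family is nondegenerate, and the interior of its natural parameter space contains $[-R,R]$, where $R>0$. The parameter set $\Theta$ is a compact interval with nonempty interior, and $0\notin\Theta$.

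If $\partial_x^2f=0$, then a solution $f$ satisfies (1.1) for every $\theta$. We measure the separation from this case by

$$\mathcal N(f)=\sup\Big\{\Big|\int f\,\partial_x^2\phi\Big|:\ \phi\text{ a test function},\ \|\phi\|_{C^3}\le1\Big\}.$$

Fix $\rho>0$. Let $\mathcal F_0$ be the set of pairs $(\theta,f)$ such that $\theta\in\Theta$, $f$ is measurable, $|f|\le R$, $\mathcal N(f)\ge\rho$, and (1.1) holds in the sense of distributions. For $0<m\le1$, let $\mathcal F_m$ be the subset on which $|f(t)-f(t')|\le R|t-t'|^m$. These classes decrease in $m$, and for $m>0$ they are compact under uniform convergence. Put

$$\mathcal R_n(m)=\inf_{\tilde\theta}\sup_{(\theta,f)\in\mathcal F_m}\mathrm E|\tilde\theta-\theta|,\qquad r_n(m)=\max\Big\{n^{-1/2},\Big(\frac{\sqrt{\log n}}{n}\Big)^{4m/(4m+1)}\Big\}.$$

For the wave equation we write $\Theta=[c_-^2,c_+^2]$ and use the characteristic coordinates $u=x-c\tau$, $v=x+c\tau$. On any rectangle in these coordinates that lies inside $Q$, a solution has d'Alembert's form $f=g_1(u)+g_2(v)$.

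### 2.1. A two-step method for the wave equation

Let $T=(4/\pi)\arctan Y$ and $\sigma(\xi)=\mathrm E_\xi T$. Then $\sigma$ is smooth and $\sigma'(\xi)=\mathrm{Cov}_\xi(T,Y)>0$. For binary responses $T=Y$ and $\sigma$ is the logistic function. Write $\Lambda=\sigma^{-1}$ and $\mu=\sigma(f)$. Divide $Q$ into $k^2$ equal squares, where $k=\lfloor\sqrt n\rfloor$, and let $\bar\mu$ be the function obtained by averaging $\mu$ over each square.

Lemma 4.1 provides finitely many test functions $\phi_j$ and cutoffs $w_j$. Let $\mathcal V$ be the set of all $\partial_x^2\phi_j$ and $\partial_\tau^2\phi_j$. The first step estimates

$$\Phi_f(\varphi)=\int\varphi\,\Lambda(\bar\mu),\quad\varphi\in\mathcal V,\qquad S_{j,f}(b)=\int\{A_{j,b}(z)^2+A_{j,-b}(z)^2\}\,dz,\quad b\in[c_-,c_+],$$

where $A_{j,b}(z)=\int(w_j\mu)(z+b\tau,\tau)\,d\tau$.

Fix $m_0\in(0,1]$ and let $M=\lceil3/m_0\rceil$. Form disjoint blocks $I_0,\dots,I_M$ of $N=\lfloor n/(M+1)\rfloor$ observations. The histogram based on a block $I$ has the value $(N|B|)^{-1}\sum_{i\in I}T_i1\{t_i\in B\}/q_0(t_i)$ on a square $B$. Let $\hat\mu$ be the histogram based on $I_0$ with $\lfloor n^{1/4}\rfloor^2$ squares, truncated to $\sigma([-R,R])$. For $l\ge1$, let $\tilde\mu_l$ be the histogram based on $I_l$ with $k^2$ squares. Set

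$$\hat\Phi(\varphi)=\sum_{i=0}^M\frac1{i!}\int\varphi\,\Lambda^{(i)}(\hat\mu)\prod_{l=1}^i(\tilde\mu_l-\hat\mu).$$

Estimating Taylor terms by products over independent blocks is a known device; see Koltchinskii and Li [12].

Next, with $Z_{ji}=w_j(t_i)T_i/q_0(t_i)$, let

$$\hat S_{j,K}(b)=\frac K{N^2}\sum_{\pm}\sum_{i\in I_0}\sum_{i'\in I_1}Z_{ji}Z_{ji'}\,1\{\lfloor K(x_i\pm b\tau_i)\rfloor=\lfloor K(x_{i'}\pm b\tau_{i'})\rfloor\}.$$

Here $b$ ranges over a grid $\mathcal B_n\subset[c_-,c_+]$ of mesh $n^{-1/m_0}$, and $K$ over the powers of two in $[n^{1/3},n^2/\log^4n]$. We select $K$ by Lepski's rule. Put $s_K=\sqrt{K\log n}/n$, and let $\hat K$ be the smallest $K$ such that

$$\max_{j,\,b\in\mathcal B_n}|\hat S_{j,K}(b)-\hat S_{j,K'}(b)|\le4C_0s_{K'}\quad\text{for all }K'\ge K,$$

where $C_0$ is the constant in (4.4).

The second step projects on the model, using the discrepancy

$$\hat\Delta(f')=\max_{\varphi\in\mathcal V}|\hat\Phi(\varphi)-\Phi_{f'}(\varphi)|+\max_{j,\,b\in\mathcal B_n}|\hat S_{j,\hat K}(b)-S_{j,f'}(b)|.$$

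Let $(\hat\theta,\hat f)$ minimize $\hat\Delta$, up to $1/n$, over the pairs $(\theta',f')\in\mathcal F_{m_0}$ with $\|\sigma(f')-\hat\mu\|_\infty<2n^{-m_0/5}$. If there is no such pair, take a fixed point of $\Theta$. Restricting to a countable dense set of pairs makes $\hat\theta$ measurable.

**Theorem 2.1.** *Consider the wave equation with any exponential family satisfying (A1). For all large $n$ and all $m\in[m_0,1]$,*

$$\sup_{(\theta,f)\in\mathcal F_m}\mathrm E|\hat\theta-\theta|\le Cr_n(m).$$

### 2.2. Logistic regression

For binary responses this bound cannot be improved.

**Theorem 2.2.** *Consider the wave equation with $\mathrm P(Y=1|t)=1-\mathrm P(Y=0|t)=1/(1+e^{-f(t)})$. Assume (A1), and let $\rho$ be sufficiently small, depending on $R$ and $\Theta$. Then $\mathcal R_n(m)\asymp r_n(m)$ for every $m\in[0,1]$.*

*Moreover, if $m\le1/4$, there are $c_1>0$ and $(\theta_0,f_0)\in\mathcal F_1$, with $f_0$ real analytic, such that the following holds. If intervals $J_n$ satisfy $\liminf_n\inf_{\mathcal F_m}\mathrm P(\theta\in J_n)\ge1-\gamma$, then*

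$$\liminf_n\mathrm P_{f_0}\{|J_n|\ge c_1r_n(m)\}\ge1-2\gamma.$$

At $m=1/4$ the rate is $n^{-1/2}(\log n)^{1/4}$, and at $m=0$ no estimator is uniformly consistent. For $m\le1/4$, no posterior can give 95% credible intervals that have uniform coverage over $\mathcal F_m$ and length of order $n^{-1/2}$ at every analytic solution.

### 2.3. A projection posterior for Poisson regression

Let $Y|t$ be Poisson with mean $e^{f(t)}$. The falling factorial $(Y)_r$ then has conditional mean $e^{rf(t)}$. Take a smooth probability density $\kappa$ with support $[-1,1]$. For a candidate speed $b$, define the probability density

$$\kappa_{b,h}(x,\tau)=\frac{2b}{h^2}\,\kappa\Big(\frac{x-b\tau}h\Big)\kappa\Big(\frac{x+b\tau}h\Big).$$

The method uses finitely many triples $(r_l,\phi_l,h_l)$, each consisting of a positive integer, a test function and a bandwidth. They do not change with $n$. Let $Q_l$ be a closed square in the interior of $Q$ that contains the support of $\phi_l$. We take $h_l$ so small that all $\kappa_{b,h_l}(t-\cdot)$, $t\in Q_l$, are supported in a fixed compact subset of the interior of $Q$.

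To observation $i$ attach the array of functions $\zeta_i=(\zeta_{il})_l$ given by

$$\zeta_{il}(b,t)=(Y_i)_{r_l}\,\kappa_{b,h_l}(t-t_i)/q_0(t_i),\qquad(b,t)\in[c_-,c_+]\times Q_l.$$

For any array $\zeta$ of continuous functions on these domains, put

$$\Psi_l(b;\zeta)=\int\log\max\{\zeta_l(b,\cdot),e^{-r_lR-1}\}\;L_{b^2}\phi_l.$$

The projection map $\chi(\zeta)$ is the square of the smallest minimizer of $\sum_l\Psi_l(b;\zeta)^2$ over $[c_-,c_+]$.

For the first step we use the Bayesian bootstrap (Rubin [18]), which ignores the PDE. Thus the projection posterior $\Pi(\cdot|\mathbb D_n)$ is the conditional law of $\chi(\sum_iW_i\zeta_i)$, where $(W_1,\dots,W_n)$ is Dirichlet$(1,\dots,1)$. Let $\bar\zeta=n^{-1}\sum_i\zeta_i$ and $\check\theta=\chi(\bar\zeta)$.

**Theorem 2.3.** *Consider the wave equation with Poisson responses under (A1). The triples can be chosen, depending only on $R$, $\rho$ and $\Theta$, so that*

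$$\sup_{(\theta,f)\in\mathcal F_0}\mathrm E|\check\theta-\theta|\le Cn^{-1/2}.$$

*For every true pair $(\theta_0,f_0)\in\mathcal F_0$ with $\theta_0$ interior to $\Theta$, there is $V\in(0,\infty)$ such that $\sqrt n(\check\theta-\theta_0)$ converges in law to $\mathrm N(0,V)$ and, in probability,*

$$\sup_{z}\big|\Pi\{\sqrt n(\theta-\check\theta)\le z\,|\,\mathbb D_n\}-\mathrm N(0,V)((-\infty,z])\big|\to0.$$

In particular, equal-tailed credible intervals have the correct asymptotic coverage at each such pair.

### 2.4. The remaining cases

**Proposition 2.4.** *Assume (A1). If the equation is parabolic or elliptic, or if $Y|t\sim\mathrm N(f(t),1)$, then $\mathcal R_n(0)\lesssim n^{-1/2}$. For all three equations and every family, $\mathcal R_n(1)\gtrsim n^{-1/2}$ when $\rho$ is sufficiently small.*

## 3. Proofs of the Main Results

**Proof of Theorem 2.1.** Let $(\theta,f)\in\mathcal F_m$, and let $\mathcal E$ be the intersection of the events in Lemmas 4.4 and 4.5. Then $\mathrm P(\mathcal E^c)\lesssim1/n$ and $\mathrm E\{\hat\Delta(f)1_{\mathcal E}\}\lesssim r_n(m)$.

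On $\mathcal E$ the true pair satisfies the constraint of the second step. Hence $\hat\Delta(\hat f)\le\hat\Delta(f)+1/n$ and $\|\hat f-f\|_\infty\lesssim n^{-m_0/5}$. The functions $b\mapsto S_{j,f'}(b)$ are $m_0$-Hölder uniformly over $\mathcal F_{m_0}$, so replacing $\mathcal B_n$ by $[c_-,c_+]$ costs $O(1/n)$. In the notation of Lemma 4.3,

$$\Delta(f,\hat f)\le2\hat\Delta(f)+O(1/n).$$

That lemma, applied to $\mathcal F_{m_0}$, gives $|\hat\theta-\theta|\lesssim\hat\Delta(f)+n^{-1/2}$ on $\mathcal E$. Since $\Theta$ is bounded, taking expectations proves the theorem. $\square$

**Proof of Theorem 2.2.** The upper bound follows from Theorem 2.1 if $m>0$, and is trivial if $m=0$. For $m>1/4$ the lower bound follows from Proposition 2.4. Assume therefore that $m\le1/4$.

*The base solution.* Let $G(z)=2\operatorname{arsinh}z$, fix $c_0\in(c_-,c_+)$, and put

$$\theta_0=c_0^2,\qquad f_0(x,\tau)=G(z_0e^{x+c_0\tau}).$$

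Choose $z_0>0$ so small that the supremum and the Lipschitz constant of $f_0$ are at most $R/2$. Since $\partial_x^2f_0>0$, we have $\mathcal N(f_0)>0$. We require $\rho\le\mathcal N(f_0)/2$.

*The alternatives.* For a small constant $\beta\in(0,1)$, set

$$K=\lceil(n^2/\log n)^{1/(4m+1)}\rceil,\qquad\eta_n=\beta K^{-2m},\qquad M_n=\lceil n^{1/4}\rceil.$$

Then $\eta_n\asymp r_n(m)$, and

$$n^2\eta_n^2/K\le\beta^2\log n,\qquad K\eta_n\ge\beta K^{1/2}\ge\beta n^{1/2}(\log n)^{-1/4}. \tag{3.1}$$

Let $\Omega_i$, $i\in\mathbb Z$, be independent uniform points on the unit circle. On $[i/K,(i+1)/K]$, let $\Omega(u)$ move from $\Omega_i$ to $\Omega_{i+1}$ at constant speed along the shorter arc. The path is $\pi K$-Lipschitz. By rotation invariance, $\Omega(u)$ is uniform for every $u$.

For $1\le l\le M_n$, let $\eta=\eta_n(1+l/M_n)$ and $c^{(l)}=c_0/(1+2\eta)$. The characteristic coordinates of speed $c^{(l)}$ satisfy

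$$(1+\eta)v-\eta u=x+c_0\tau.$$

Put $u_0=c_++1$, so that $u+u_0\ge1$ on $Q$. Let $a(u)=(e^{2\eta(u+u_0)}-1)^{1/2}$, and define

$$f_{l,\Omega}=G\big(z_0e^{(1+\eta)v+\eta u_0}\big)+G\big(a(u)\sin\Omega(u)\big).$$

This is a solution with speed $c^{(l)}$. The first term is within $O(\eta_n)$ of $f_0$ in $C^1$. Since $|a|+|a'|\lesssim\sqrt{\eta_n}$, the second term has supremum $O(\sqrt{\eta_n})$ and Lipschitz constant $O(K\sqrt{\eta_n})$. Its $m$-Hölder constant is therefore $O(K^m\sqrt{\eta_n})=O(\sqrt\beta)$. So all the alternatives belong to $\mathcal F_m$ when $\beta$ is small.

Lemma 4.6 gives, at every $t\in Q$,

$$\mathrm E_\Omega\,\sigma(f_{l,\Omega}(t))=\sigma\big(G(z_0e^{(1+\eta)v-\eta u})\big)=\sigma(f_0(t))=:\mu_0(t). \tag{3.2}$$

*The second moment.* Let $\mathcal L_l$ be the likelihood ratio, with respect to $\mathrm P_{f_0}$, of the law of the sample averaged over $\Omega$. Let $\Omega'$ be an independent copy of $\Omega$. Then $\mathrm E_{f_0}\mathcal L_l\mathcal L_{l'}=\mathrm E(1+X)^n\le\mathrm Ee^{nX}$, where

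$$X=\int_Q\frac{\{\sigma(f_{l,\Omega})-\mu_0\}\{\sigma(f_{l',\Omega'})-\mu_0\}}{\mu_0(1-\mu_0)}\,q_0\ \ge-1.$$

Let $B_i=\{t\in Q:\lfloor K(x-c^{(l)}\tau)\rfloor=i\}$, and define $B'_{i'}$ in the same way with $c^{(l')}$. Write $X=\sum_{i,i'}X_{ii'}$, where $X_{ii'}$ is the integral over $B_i\cap B'_{i'}$. The variable $X_{ii'}$ depends only on the pairs $(\Omega_i,\Omega_{i+1})$ and $(\Omega'_{i'},\Omega'_{i'+1})$. By (3.2) it has mean zero given either pair. Also $|X_{ii'}|\le C\eta_n|B_i\cap B'_{i'}|$, with $C$ independent of $\beta$.

Split the sum into four parts according to the parities of $i$ and $i'$. Within each part the pairs are independent. By convexity, it suffices to bound the exponential moment of $4n$ times each part. Each strip has area at most $1/K$, so the row and column sums of the bounds on $4n|X_{ii'}|$ are $O(n\eta_n/K)=o(1)$. Lemma 4.7 applies. Since the areas $|B_i\cap B'_{i'}|$ sum to one, it gives

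$$\mathrm E_{f_0}\mathcal L_l\mathcal L_{l'}\le\exp\big\{Cn^2\eta_n^2\max_{i,i'}|B_i\cap B'_{i'}|\big\}.$$

For $l=l'$, this is at most $n^{C\beta^2}$ by (3.1). For $l\ne l'$,

$$|B_i\cap B'_{i'}|\le\frac1{K^2|c^{(l)}-c^{(l')}|}\lesssim\frac{M_n}{K^2\eta_n},$$

so the exponent is $O\{M_n\log n/(K\eta_n)\}=o(1)$, again by (3.1). If $C\beta^2<1/4$, we obtain

$$\mathrm E_{f_0}\Big(M_n^{-1}\sum_l\mathcal L_l\Big)^2\le M_n^{-1}n^{C\beta^2}+1+o(1)\to1.$$

Hence the mixture over $(l,\Omega)$ has total variation distance $o(1)$ from $\mathrm P_{f_0}$.

*Conclusion.* Every alternative has $\theta\le\theta_0-c_1r_n(m)$, for some $c_1>0$. The usual testing argument gives $\mathcal R_n(m)\gtrsim r_n(m)$. An interval with the stated coverage meets $(-\infty,\theta_0-c_1r_n(m)]$ with probability at least $1-\gamma-o(1)$ under the mixture, and hence under $\mathrm P_{f_0}$. It also contains $\theta_0$ with $\mathrm P_{f_0}$-probability at least $1-\gamma-o(1)$. This proves the last assertion. $\square$

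**Proof of Theorem 2.3.** Take the triples of Lemma 4.8. Let $\mathbb H$ be the product over $l$ of the Sobolev spaces $H^4([c_-,c_+]\times Q_l)$, each of which embeds in $C^2$. The $\zeta_i$ are independent, identically distributed elements of $\mathbb H$, and $\mathrm E\|\zeta_1\|_{\mathbb H}^2$ is bounded over $\mathcal F_0$. With $\zeta^0=\mathrm E\zeta_1$, we have $\mathrm E\|\bar\zeta-\zeta^0\|_{\mathbb H}^2\lesssim1/n$.

Let $\check c=\check\theta^{1/2}$, and let $\Psi$ be the vector of the $\Psi_l$. By Lemma 4.8 and the definition of $\check c$,

$$|\check c-c|\lesssim\|\Psi(\check c;\zeta^0)\|\le2\sup_b\|\Psi(b;\bar\zeta)-\Psi(b;\zeta^0)\|\lesssim\|\bar\zeta-\zeta^0\|_{\mathbb H}. \tag{3.3}$$

This proves the risk bound.

Now let $\theta_0=c^2$ be interior. Near $\zeta^0$ the truncation in $\Psi_l$ is inactive, and the argument of (3.3) puts every minimizer near $c$. Each minimizer solves $\sum_l\Psi_l\,\partial_b\Psi_l=0$. The $b$-derivative of the left side at $(c,\zeta^0)$ is $\sum_l(\partial_b\Psi_l)^2>0$. By the implicit function theorem, the minimizer is unique and $\chi$ is continuously Fréchet differentiable near $\zeta^0$. Denote its derivative at $\zeta^0$ by $\dot\chi$.

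For $\zeta^*=\sum_iW_i\zeta_i$,

$$\mathrm E(\|\zeta^*-\bar\zeta\|_{\mathbb H}^2\,|\,\mathbb D_n)=\frac1{n(n+1)}\sum_i\|\zeta_i-\bar\zeta\|_{\mathbb H}^2=O_P(1/n).$$

Consequently,

$$\check\theta-\theta_0=\dot\chi(\bar\zeta-\zeta^0)+o_P(n^{-1/2}),\qquad\chi(\zeta^*)-\check\theta=\dot\chi(\zeta^*-\bar\zeta)+o_P(n^{-1/2}).$$

The Bayesian bootstrap law of the centred and scaled mean of square-integrable real variables has the same normal limit as its sampling law (Lo [13]). Both limits in the theorem follow, with $V=\mathrm{Var}\,\dot\chi(\zeta_1)$, once we show that $V>0$.

For $b$ near $c$, let $f_b(x,\tau)=f_0(x,b\tau/c)$, with value zero where this is undefined. On a neighborhood of the supports of all the kernels, $f_b$ is a solution with speed $b$. Hence $\chi(\mathrm E_{f_b}\zeta_1)=b^2$. A change of variables moves the dependence on $b$ to the smooth kernels, so $b\mapsto\mathrm E_{f_b}\zeta_1$ is differentiable in $\mathbb H$. It follows that $b\mapsto\mathrm E_{f_b}\dot\chi(\zeta_1)$ has derivative $2c$ at $b=c$. The laws $\mathrm P_{f_b}$ are mutually absolutely continuous, so $\dot\chi(\zeta_1)$ cannot be almost surely constant. $\square$

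**Proof of Proposition 2.4.** Let $L_\theta^*=(-\partial_\tau)^\alpha-\theta\partial_x^2$, and take the $\phi_j$ of Lemma 4.1. For $(\theta,f)\in\mathcal F_0$ and $\theta'\in\Theta$,

$$\max_j\Big|\int fL_{\theta'}^*\phi_j\Big|=|\theta'-\theta|\max_j\Big|\int f\,\partial_x^2\phi_j\Big|\ge\rho_1|\theta'-\theta|.$$

It therefore suffices to estimate $\int f\varphi$, for $\varphi=\partial_x^2\phi_j$ and $\varphi=\partial_\tau^\alpha\phi_j$, with mean error $O(n^{-1/2})$ outside an event of probability $O(1/n)$. We then minimize the estimated left side over $\Theta$.

For normal responses, use $n^{-1}\sum_iY_i\varphi(t_i)/q_0(t_i)$. For the heat and Laplace equations, the classical interior gradient estimates show that $f$ is Lipschitz near the supports of the $\phi_j$, uniformly over $\mathcal F_0$. Thus $\Phi_f(\varphi)=\int f\varphi+O(1/k)$. The proof of Lemma 4.4 needs only the squares that meet these supports, so it applies with $m_0=1$.

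For the lower bound, use the solutions $f_\theta=z_0(x^2+2\theta\tau^\alpha/\alpha!)$. They belong to $\mathcal F_1$ when $z_0$ and then $\rho$ are small. The Kullback–Leibler divergence between two of the corresponding sample laws is $O\{n(\theta-\theta')^2\}$. Le Cam's two-point method completes the proof. $\square$

## 4. Auxiliary Lemmas

The first lemma reduces nondegeneracy to finitely many local conditions.

**Lemma 4.1.** *The function $\mathcal N$ is weak-\* continuous on $\{|f|\le R\}$. There are $\rho_1>0$ and finitely many test functions $\phi_j$ such that $\max_j|\int f\,\partial_x^2\phi_j|\ge\rho_1$ on $\mathcal F_0$.*

*For the wave equation, one can also choose points $(x^j,\tau^j)$, numbers $d_j,D_j>0$ and test functions $w_j\ge0$ with the following properties. Write $B_{j,c}(d)=\{|x-x^j|+c|\tau-\tau^j|\le d\}$. For every $c\in[c_-,c_+]$,*

$$\operatorname{supp}\phi_j\subset B_{j,c}(d_j),\qquad w_j=1\text{ on }B_{j,c}(3d_j),\qquad\operatorname{supp}w_j\subset B_{j,c}(D_j),$$

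*and $B_{j,c}(2D_j)$ lies in the interior of $Q$.*

**Proof.** By the Arzelà–Ascoli theorem, the functions $\partial_x^2\phi$ in the definition of $\mathcal N$ form a totally bounded set in the supremum norm. So $\mathcal N$ is a uniform limit of finite maxima of weak-\* continuous functions. A finite $\rho/(2R)$-net gives the lower bound $\rho/2$.

Split each test function of the net by a finite partition of unity. This retains a positive lower bound $\rho_1$. The supports stay in a fixed compact subset of the interior of $Q$, and can be made arbitrarily small. The remaining assertions follow because the norms $|x|+c|\tau|$ are uniformly equivalent. $\square$

Fix $j$, drop it from the notation, and move the origin to $(x^j,\tau^j)$. This does not change $S_f$. Now $B_c(d)=\{|u|,|v|\le d\}$. For a continuous solution, write $f=g_1(u)+g_2(v)$ on $B_c(2D)$, with $g_2(0)=0$. Define

$$\omega_f(\eta)=\sum_{i=1}^2\sup_{|s|\le\eta}\int_{-2d}^{2d}\{g_i(u+s)-g_i(u)\}^2\,du.$$

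The next lemma is the peak inequality. Up to a linear term, $S_f$ falls away from the true speed by at least a multiple of the roughness of $f$.

**Lemma 4.2.** *Let $m>0$. There are constants $\delta_0,\kappa_0,C>0$ and a continuous function $\ell$ on $\mathcal F_m$ such that, for $(c^2,f)\in\mathcal F_m$ and $b\in[c_-,c_+]$ with $|b-c|\le\delta_0$,*

$$C^{-1}\omega_f(\kappa_0|b-c|)\le S_f(c)-S_f(b)-\ell(c,f)(b-c)+C|b-c|^{1+m}.$$

**Proof.** We bound the $g_1$ term of $\omega_f$ using $\int A_b^2$. Reflection in $\tau$ gives the bound for the $g_2$ term using $\int A_{-b}^2$, and we add the two. Assume $b\ne c$.

Let $\gamma=(b-c)/(b+c)$, and regard $w$ and $F=w\mu$ as functions of $(u,v)$. On the line $x=z+b\tau$ we have $u=(1-\gamma)z+\gamma v$ and $dv=(b+c)\,d\tau$. Hence

$$\int A_b^2=\frac1{2c(b+c)}\iint\Gamma_{v,v'}(\gamma(v-v'))\,dv\,dv',\qquad\Gamma_{v,v'}(s)=\int F(u+s,v)F(u,v')\,du. \tag{4.1}$$

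Only $|v|,|v'|\le D$ contribute. For small $\delta_0$, all the shifts satisfy $|s|\le D$.

Fix $v,v'$. Put $P(y)=\sigma(y+g_2(v))$, $\tilde P(y)=\sigma(y+g_2(v'))$ and $H(y)=\int_{g_1(0)}^yP'\tilde P$. On the range of $g_1$, both $P'$ and $\tilde P'$ are at least $\sigma_0:=\min_{[-R,R]}\sigma'>0$. For $y_0=g_1(u)$ and $y_s=g_1(u+s)$, it follows that

$$H(y_s)-H(y_0)+\{P(y_0)-P(y_s)\}\tilde P(y_0)=\int_{y_0}^{y_s}P'(y)\{\tilde P(y)-\tilde P(y_0)\}\,dy\ge\frac{\sigma_0^2}2(y_s-y_0)^2. \tag{4.2}$$

With $W(u)=w(u,v)w(u,v')$,

$$\Gamma(0)-\Gamma(s)=\int W\{P(y_0)-P(y_s)\}\tilde P(y_0)\,du-\int\{w(u+s,v)-w(u,v)\}w(u,v')P(y_s)\tilde P(y_0)\,du.$$

Apply (4.2) to the first integral. The shift can be moved to the smooth weight:

$$\int W\{H(y_s)-H(y_0)\}\,du=\int\{W(u-s)-W(u)\}H(y_0)\,du=-s\int W'H(y_0)\,du+O(s^2).$$

In the second integral, expand $w$ and use $|y_s-y_0|\lesssim|s|^m$. We obtain

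$$\Gamma(0)-\Gamma(s)\ge\frac{\sigma_0^2}2\int W(y_s-y_0)^2\,du+s\,\ell_0(v,v')-C|s|^{1+m}, \tag{4.3}$$

where

$$\ell_0(v,v')=\int\{W'H(y_0)-\partial_uw(u,v)\,w(u,v')P(y_0)\tilde P(y_0)\}\,du.$$

Insert (4.3) in (4.1), and expand $\gamma$ and $1/(b+c)$ at $b=c$. The coefficient of $b-c$ in the resulting lower bound for $\int A_c^2-\int A_b^2$ is

$$\frac1{8c^3}\iint\{(v-v')\ell_0(v,v')+\Gamma_{v,v'}(0)\}\,dv\,dv'.$$

This involves no derivatives of $g_1$ or $g_2$. By equicontinuity, $g_1$ and $g_2$ depend continuously on $(c,f)$ in the supremum norm. The coefficient is therefore continuous on $\mathcal F_m$.

It remains to bound the quadratic term from below. Let $\eta=|\gamma|d$ and $J(s)=\int_{-3d}^{3d}\{g_1(u+s)-g_1(u)\}^2\,du$. Restricting to $|v'|\le2d$ and $|v-v'|\le d$ shows that the quadratic term is at least a constant times $\eta^{-1}\int_{-\eta}^\eta J$. For $|s_0|,|s|\le\eta/2$,

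$$\int_{-2d}^{2d}\{g_1(u+s_0)-g_1(u)\}^2\,du\le2J(s)+2J(s-s_0).$$

Averaging over $s$ bounds the left side by $4\eta^{-1}\int_{-\eta}^\eta J$. The lemma follows with $\kappa_0=d/(4c_+)$. $\square$

We deduce that the first-step quantities determine the speed in a Lipschitz manner.

**Lemma 4.3.** *Let $m>0$, and put*

$$\Delta(f,f')=\max_{\varphi\in\mathcal V}|\Phi_f(\varphi)-\Phi_{f'}(\varphi)|+\max_j\sup_{b\in[c_-,c_+]}|S_{j,f}(b)-S_{j,f'}(b)|.$$

*There is $\epsilon_0>0$ such that, for all large $k$, any $(c^2,f),(c'^2,f')\in\mathcal F_m$ with $\|f-f'\|_\infty\le\epsilon_0$ satisfy*

$$|c-c'|\lesssim\Delta(f,f')+1/k.$$

**Proof.** Let $\delta=|c-c'|$, and choose $\phi=\phi_j$ with $|\int f\,\partial_x^2\phi|\ge\rho_1$. The two equations give

$$(c^2-c'^2)\int f\,\partial_x^2\phi=\int(f-f')L_{c'^2}\phi.$$

In particular, $\delta\lesssim\epsilon_0$.

Let $\varphi$ be $\partial_x^2\phi$ or $\partial_\tau^2\phi$, and let $U$ be the union of the squares that meet $\operatorname{supp}\phi$. For large $k$ we have $U\subset B_c(2d)$. By Taylor's formula,

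$$\int f\varphi-\Phi_f(\varphi)=\int\varphi\,\Lambda'(\bar\mu)(\mu-\bar\mu)+O\Big(\int_U(\mu-\bar\mu)^2\Big).$$

The first term is $O(1/k)$, because $\mu-\bar\mu$ has mean zero on each square and $\varphi$ is Lipschitz. By Jensen's inequality, with $C_1=1+c_+$,

$$\int_U(\mu-\bar\mu)^2\le4\sup_{|e|\le1/k}\int_U\{\mu(t+e)-\mu(t)\}^2\,dt\lesssim\omega_f(C_1/k).$$

The same bounds hold for $f'$. Therefore

$$\delta\lesssim\Delta(f,f')+1/k+\omega_f(C_1/k)+\omega_{f'}(C_1/k).$$

If $\kappa_0\delta<C_1/k$, there is nothing to prove. Otherwise apply Lemma 4.2 to $f$ with $b=c'$, and to $f'$ with $b=c$. Adding the two inequalities gives

$$\omega_f(C_1/k)+\omega_{f'}(C_1/k)\lesssim\Delta(f,f')+\{|\ell(c,f)-\ell(c',f')|+\delta^m\}\,\delta.$$

Since $\mathcal F_m$ is compact, $\ell$ is uniformly continuous. The expression in braces thus tends to zero uniformly as $\epsilon_0\to0$. For small $\epsilon_0$, the last term can be absorbed in the left side of the bound for $\delta$. $\square$

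The next two lemmas control the first step.

**Lemma 4.4.** *Uniformly over $\mathcal F_{m_0}$, the event $\mathcal E_1=\{\|\hat\mu-\mu\|_\infty\le n^{-m_0/5}\}$ has probability $1-O(1/n)$. For every fixed bounded $\varphi$,*

$$\mathrm E\{|\hat\Phi(\varphi)-\Phi_f(\varphi)|1_{\mathcal E_1}\}\lesssim n^{-1/2}.$$

**Proof.** The pilot histogram has bias $O(n^{-m_0/4})$. By Bernstein's inequality and a union bound, its maximal stochastic error is $O(n^{-1/4}\sqrt{\log n})$ with probability $1-O(1/n)$. Truncation does not increase the error. This proves the first assertion.

Condition on $I_0$ and assume $\mathcal E_1$. The $\tilde\mu_l$ are independent with mean $\bar\mu$. By Taylor's formula, the bias of $\hat\Phi(\varphi)$ is $O(\|\bar\mu-\hat\mu\|_\infty^{M+1})=O(n^{-1/2})$.

The centred estimator is a finite sum of terms $\int g\prod_{l\in\mathcal I}(\tilde\mu_l-\bar\mu)$, where $g$ is bounded and $\mathcal I$ has $r\ge1$ elements. Such a term is the average, over $r$ independent blocks, of the completely centred version of a kernel in $r$ observations. The uncentred kernel is $O(k^{2(r-1)})$. It vanishes unless the $r$ predictors fall in one square, which has probability $O(k^{-2(r-1)})$. The $N^r$ centred summands are orthogonal, so the variance is $O(N^{-r}k^{2(r-1)})=O(1/n)$. $\square$

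**Lemma 4.5.** *Uniformly over $m\in[m_0,1]$ and $\mathcal F_m$, there is an event $\mathcal E_2$ of probability $1-O(1/n)$ such that*

$$\mathrm E\Big\{\max_{j,\,b\in\mathcal B_n}|\hat S_{j,\hat K}(b)-S_{j,f}(b)|\,1_{\mathcal E_2}\Big\}\lesssim r_n(m).$$

**Proof.** Drop $j$, and let $P_K$ denote averaging over the intervals $[i/K,(i+1)/K)$. The functions $A_{\pm b}$ are uniformly $m$-Hölder with uniformly bounded supports. The mean of $\hat S_K(b)$ is $\sum_\pm\|P_KA_{\pm b}\|_2^2$, which equals $S_f(b)+O(K^{-2m})$ by Pythagoras' theorem.

The linear part of the Hoeffding decomposition of $\hat S_K(b)$ is the centred version of

$$N^{-1}\sum_{i\in I_0\cup I_1}\sum_\pm Z_i\,(P_KA_{\pm b})(x_i\mp b\tau_i).$$

Let $G_n(b)$ be the same centred sum without $P_K$. By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$ the two differ by

$$O\big(K^{-m}\sqrt{\log n/n}\big)=O(K^{-2m}+s_K)$$

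for all $K$ and all $b\in\mathcal B_n$. The increments of $G_n$ are sub-Gaussian with scale $Cn^{-1/2}|b-b'|^{m_0}$. Dudley's entropy bound therefore gives $\mathrm E\max_b|G_n(b)|\lesssim n^{-1/2}$.

For the degenerate part we use the inequality of Giné, Latała and Zinn [9, Section 3]. Let $h$ be a bounded symmetric kernel with mean zero in each argument, and average it over all pairs from two independent samples of size $N$. For $y\ge1$, with probability at least $1-Ce^{-y}$, the absolute value of this average is at most

$$C\Big(\frac{\|h\|_2\,y^{1/2}}N+\frac{\|h\|_{\rm op}\,y}N+\frac{\sup_o\|h(o,\cdot)\|_2\,y^{3/2}}{N^{3/2}}+\frac{\|h\|_\infty\,y^2}{N^2}\Big).$$

Here $C$ is universal, and $\|h\|_{\rm op}$ is the norm of the integral operator on $L_2$.

In our case each strip has probability $O(1/K)$. The four norms are thus $O(\sqrt K)$, $O(1)$, $O(\sqrt K)$ and $O(K)$, the second by the Schur test. Take $y$ to be a large multiple of $\log n$. Throughout the range of $K$, the bound is then $O(s_K)$. A union bound gives a constant $C_0$ and an event $\mathcal E_2$ of probability $1-O(1/n)$ on which

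$$|\hat S_K(b)-S_f(b)-G_n(b)|\le C_0(K^{-2m}+s_K)\quad\text{for all }j,\ K\text{ and }b\in\mathcal B_n. \tag{4.4}$$

Let $K^*$ be the smallest $K$ in the range with $K^{-2m}\le s_K$. For large $n$ it exists, and $s_{K^*}\lesssim r_n(m)$. By (4.4), $K^*$ satisfies the selection condition on $\mathcal E_2$, so $\hat K\le K^*$. Hence

$$|\hat S_{\hat K}(b)-S_f(b)|\le6C_0s_{K^*}+|G_n(b)|$$

on $\mathcal E_2$, which proves the lemma. $\square$

The lower bound uses the following identity and moment bound.

**Lemma 4.6.** *Let $\sigma$ be the logistic function, $G(z)=2\operatorname{arsinh}z$, and $\Omega$ a uniform angle. For all real $z$ and $a$,*

$$\mathrm E\,\sigma\{G(z)+G(a\sin\Omega)\}=\sigma\big\{G\big(z/\sqrt{1+a^2}\big)\big\}.$$

**Proof.** We have $2\sigma(\xi)-1=\tanh(\xi/2)$ and

$$\frac{\tanh(A+B)+\tanh(A-B)}2=\frac{\sinh A\cosh A}{\cosh^2A+\sinh^2B}.$$

Take $\sinh A=z$ and $\sinh B=a\sin\Omega$. The law of $B$ is symmetric, and $\mathrm E(p+a^2\sin^2\Omega)^{-1}=\{p(p+a^2)\}^{-1/2}$ for $p>0$. Hence

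$$\mathrm E\tanh(A+B)=\mathrm E\frac{z\sqrt{1+z^2}}{1+z^2+a^2\sin^2\Omega}=\frac z{\sqrt{1+z^2+a^2}}=\tanh\operatorname{arsinh}\frac z{\sqrt{1+a^2}}.\qquad\square$$

**Lemma 4.7.** *Let finitely many variables $U_i$, $U'_{i'}$ be mutually independent. Let $X_{ii'}$ be a function of $(U_i,U'_{i'})$ that has mean zero given either argument, with $|X_{ii'}|\le a_{ii'}$. If all row and column sums of $(a_{ii'})$ are at most $1/8$, then*

$$\mathrm E\exp\Big(\sum X_{ii'}\Big)\le\exp\Big(16\sum a_{ii'}^2\Big).$$

**Proof.** Symmetrizing in $i$ and then in $i'$ bounds the left side by $\mathrm E\exp(\varepsilon^{\rm T}A\varepsilon')$, where $A=(4X_{ii'})$ and $\varepsilon,\varepsilon'$ are independent vectors of random signs. Since $\cosh y\le e^{y^2/2}$, replacing the signs by standard normal variables can only increase the expectation. Given $A$, the result is $\det(I-A^{\rm T}A)^{-1/2}$. The Schur test gives $\|A\|_{\rm op}\le1/2$, so this is at most $\exp\{\operatorname{tr}(A^{\rm T}A)\}$. $\square$

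The last lemma provides the estimating equations for Poisson regression.

**Lemma 4.8.** *For Poisson responses there are finitely many triples $(r_l,\phi_l,h_l)$ and a constant $c_2>0$ with the following property. For every $(c^2,f)\in\mathcal F_0$, with $\zeta^0=\mathrm E_f\zeta_1$,*

$$\Psi_l(c;\zeta^0)=0\ \text{ for all }l,\qquad\max_l\inf_{b\in[c_-,c_+]}|\partial_b\Psi_l(b;\zeta^0)|\ge c_2.$$

**Proof.** For a function $\lambda$ bounded above and away from zero, write

$$\Psi_{\phi,h}(b;\lambda)=\int\log(\kappa_{b,h}*\lambda)\,L_{b^2}\phi.$$

Then $\Psi_l(b;\zeta^0)=\Psi_{\phi_l,h_l}(b;e^{r_lf})$. Locally $e^{rf}=e^{rg_1(u)}e^{rg_2(v)}$, and $\kappa_{c,h}$ is a product kernel in $(u,v)$. So $\log(\kappa_{c,h}*e^{rf})$ is locally a function of $u$ plus a function of $v$. It solves the wave equation, which proves the first assertion for any triple.

The kernel $\partial_b\kappa_{b,h}$ has integral zero, bounded $L_1$-norm, and support within distance $O(h)$ of the origin. By the continuity of translations in $L_1$, for fixed $\lambda$ and $\phi$,

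$$\partial_b\Psi_{\phi,h}(b;\lambda)=\int\frac{\partial_b\kappa_{b,h}*\lambda}{\kappa_{b,h}*\lambda}L_{b^2}\phi-2b\int\log(\kappa_{b,h}*\lambda)\,\partial_x^2\phi\ \longrightarrow\ -2b\int\log\lambda\;\partial_x^2\phi \tag{4.5}$$

as $h\to0$, uniformly in $b$.

To obtain uniformity in $f$, let $\mathcal K$ be the closure of $\{(f,e^f,e^{2f},\dots):(\theta,f)\in\mathcal F_0\}$ in the product of the weak-\* topologies. It is compact and metrizable. Let $(\bar f,\lambda_1,\lambda_2,\dots)\in\mathcal K$. By Lemma 4.1, $\mathcal N(\bar f)\ge\rho$.

We use the existence theorem for Young measures [19]. Every sequence with $|f_i|\le R$ has a subsequence and probability measures $\nu_t$ on $[-R,R]$ such that $g(f_i)\to\int g\,d\nu_t$ weak-\*, for every continuous $g$. Thus

$$\bar f(t)=\int\xi\,d\nu_t(\xi),\qquad\lambda_r(t)=\int e^{r\xi}\,d\nu_t(\xi).$$

We claim that $\partial_x^2\log\lambda_r\ne0$ for some $r$. Suppose not, and let $e=(s,0)$. For almost every $t$ with $t\pm e\in Q$,

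$$\lambda_r(t+e)\lambda_r(t-e)=\lambda_r(t)^2\quad\text{for all }r.$$

Polynomials in $e^\xi$ are dense in $C[-2R,2R]$, so $\nu_{t+e}*\nu_{t-e}=\nu_t*\nu_t$. Taking means gives $\bar f(t+e)+\bar f(t-e)=2\bar f(t)$. As $s$ is arbitrary, $\partial_x^2\bar f=0$. This contradicts $\mathcal N(\bar f)\ge\rho$.

By the claim and (4.5), every point of $\mathcal K$ has a triple with $\inf_b|\partial_b\Psi_{\phi,h}(b;\lambda_r)|>0$. For a fixed triple, this infimum is continuous on $\mathcal K$. Indeed, the kernels $\kappa_{b,h}(t-\cdot)$ and their $b$-derivatives form a compact subset of $L_1$, on which bounded weak-\* convergence is uniform. Each point of $\mathcal K$ thus has a neighborhood on which the infimum exceeds a positive constant. A finite subcover completes the proof. $\square$

## 5. Discussion

Theorem 2.2 shows that the logistic family attains the worst rate allowed by Theorem 2.1. Its proof uses the fact that a mixture of Bernoulli laws is again Bernoulli. In other families a hidden oscillation also creates overdispersion, which can be observed. We have not determined the rates for $m\le1/4$ in those families, apart from the normal and the Poisson. The binomial family with two trials is the first open case.

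The estimators were built to establish rates. The projection in Section 2.1 is an infinite-dimensional optimization, and we prove neither a limit law nor a Bernstein–von Mises theorem for it. The triples in Theorem 2.3 come from a compactness argument, and the variance $V$ is not claimed to be efficient. On $\mathcal F_m$ with $m>0$ the choice is simpler. The error in (4.5) for $\lambda=e^f$ is then $O(h^m)$ uniformly, so the triples $(1,\phi_j,h)$ with one small $h$ suffice.

We assumed a known design density and one space variable. The lower bounds remain valid when $q_0$ is unknown, but the estimators use it. The peak inequality and the Poisson factorization both rely on d'Alembert's formula, so several space variables would require different arguments.
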